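\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{The}{Theorem}[section]
\newtheorem{Pro}[The]{Proposition}
\newtheorem{Lem}[The]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{Dominance of survival functions under right censoring: A Wilks theorem with Poisson degrees of freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the null distribution of the nonparametric likelihood ratio statistic for the dominance of two survival functions. The samples are independent and right-censored, the lifetimes are continuous, and the whole follow-up is used. When the survival functions are equal, the statistic is approximately chi-square with a Poisson number of degrees of freedom, whose mean is explicit and can be estimated. Under dominance the same variable is an upper bound, up to the same error. The error bound holds for all sample sizes and all censoring distributions. For fixed distributions and comparable sample sizes it gives a test of asymptotic size $\alpha$ under a mild tail condition and, without that condition, along a set of sample sizes of logarithmic density one. We also give a conservative critical value that is valid in every finite sample. With it, the test attains the optimal error exponent against every fixed alternative with positive survival functions. For studies with a finite horizon we obtain the local power.
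\end{abstract}

\section{Introduction}

A patient who has to choose between two treatments needs to know more than whether their survival curves differ. The relevant question is whether one of them gives a better chance of being alive at every time. For lifetimes $T$ and $U$ with survival functions $S_T$ and $S_U$, this is the dominance relation
\[
S_T(t)\le S_U(t)\quad\text{for all }t.
\]
It usually has to be assessed from right-censored samples, and the censoring need not be the same in the two groups.

Belzunce, Mart\'{\i}nez-Riquelme and Valenciano \cite{BMV} test this hypothesis with the supremum of the difference of the Kaplan-Meier estimators over an interval $(0,\tau)$. They bound the asymptotic $p$-value by means of a Gaussian process whose covariance has to be estimated. Their theory concerns a fixed $\tau$, although their applications take $\tau$ at the end of the observed follow-up, where few subjects remain at risk. They leave finite samples for future research.

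The classical way to avoid the choice of a horizon or of a weight function is to use the likelihood ratio. The maximum likelihood estimators under dominance were found by Brunk et al.\ \cite{BFHH} for complete data and by Dykstra \cite{Dyk} for censored data; see also \cite{PKT,PH}. Much less is known about the likelihood ratio itself. The closest results are the following:
\begin{enumerate}
\item For distributions on a fixed finite set, the limit is a mixture of chi-square distributions \cite{RW,Wang}. Likelihood ratio tests for continuous distributions were proposed in \cite{DMF,Fra}.

\item For complete samples, Groeneboom and Pyke \cite{GP} proved that related statistics, built on concave majorants, are asymptotically normal with mean $\log n$ and variance $3\log n$. Their approach rests on exchangeability, which is lost under unequal censoring.

\item El Barmi and McKeague \cite{EM}, and Chang and McKeague \cite{CM} for censored data, compute a likelihood ratio at each single time and then integrate or maximize it. Their null hypothesis is equality.
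\end{enumerate}
To our knowledge, no limit distribution is available for the full likelihood ratio with continuous, censored lifetimes.

This work provides that distribution. When $S_T=S_U$, twice the log-likelihood ratio behaves as
\[
\chi^2_\nu,\qquad \nu\sim\text{Poisson}(\ell),
\]
and this configuration is least favourable, up to an explicit error term. The lifetime and censoring distributions enter the approximating law only through the number $\ell$. For fixed distributions and samples of comparable sizes, $\ell$ lies between $\frac12\log N$ and $\log N$ up to a constant, where $N$ is the total sample size. The error is then bounded, under a mild condition on the tails.

The proof starts from an identity that writes the statistic as an integral of Kaplan-Meier suremum statistics with shifted risk sets. Such shifts go back to Thomas and Grunkemeier \cite{TG} and Dykstra \cite{Dyk}, and the decomposition of a monotone problem into level sets is standard in isotonic regression \cite{RWD}. We also use Mykland's \cite{Myk} reading of the dual likelihood as an exponential martingale, and Groeneboom's \cite{Gro} description of the concave majorant of Brownian motion. Exponential martingales have recently been used to test dominance with complete data \cite{ACST} and equality with censored data \cite{TM}.

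Section 2 defines the statistic and derives its null distribution. Section 3 deals with finite samples and with power. In Section 4 we explain how the test is computed and evaluate $\ell$ in some censoring models. Section 5 discusses what the results do and do not provide.

\section{Likelihood ratio test for comparing survival functions. The null distribution}

Group 1 has lifetimes $T_1,\dots,T_n$ and censoring times $C_1,\dots,C_n$. Group 2 has lifetimes $U_1,\dots,U_m$ and censoring times $D_1,\dots,D_m$. These are four independent i.i.d.\ samples with values in $[0,\infty]$ and survival functions $S_T,H_C,S_U,H_D$, and $N=n+m$. For each subject we observe the minimum of the two times, and whether it is a death, that is, whether the lifetime is finite and does not exceed the censoring time. The censoring distributions are arbitrary. Throughout the paper we assume:

\medskip
A1: $S_T$ and $S_U$ are continuous and $S_T(0)=S_U(0)=1$.
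\medskip

For group $j$, let $Y_j(t)$ be the number of observed times that are at least $t$, $d_j(t)$ the number of deaths at $t$, and $N_j(t)=\sum_{s\le t}d_j(s)$. Almost surely no two deaths coincide. We read $1/Y_j$ as $0$ when $Y_j=0$. The cumulative hazards are $A_1=-\log S_T$ and $A_2=-\log S_U$. The processes $M_j=N_j-\int Y_j\,dA_j$ are orthogonal square integrable martingales with $\langle M_j\rangle=\int Y_j\,dA_j$; see \cite{Gill}.

We want to test
\[
H_0: S_T(t)\le S_U(t)\text{ for all }t\qquad\text{against}\qquad H_1: S_T(t)>S_U(t)\text{ for some }t.
\]
Thus $H_0$ states that $A_1\ge A_2$. The problem on $(0,\tau)$ studied in \cite{BMV} is the particular case in which all subjects still at risk are censored at $\tau$.

Let $\mathcal L(S_1,S_2)$ be the nonparametric likelihood. A death at $t$ in group $j$ contributes the factor $S_j(t-)-S_j(t)$, and an observation censored at $t$ contributes $S_j(t)$. The test statistic is
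\[
\Lambda_{n,m}=2\log\frac{\sup_{S_1,S_2}\mathcal L(S_1,S_2)}{\sup_{S_1\le S_2}\mathcal L(S_1,S_2)},
\]
where $S_1$ and $S_2$ range over all survival functions, continuous or not.

For $\lambda>0$, call a time $t$ \emph{admissible} if $Y_1(t)-d_1(t)>\lambda$. For such $t$ define
\[
L_\lambda(t)=\log\prod_{s\le t}\Big(1-\frac{d_1(s)}{Y_1(s)-\lambda}\Big)-\log\prod_{s\le t}\Big(1-\frac{d_2(s)}{Y_2(s)+\lambda}\Big).
\]
This is the log-ratio of the two Kaplan-Meier estimators after $\lambda$ subjects have been moved from every risk set of group 1 to that of group 2. Let $\Delta(\lambda)$ be the largest of $0$ and the values $L_\lambda(t)$ at admissible times.

\begin{Pro}\label{formula}
Almost surely, $\Lambda_{n,m}=2\int_0^\infty\Delta(\lambda)\,d\lambda$.
\end{Pro}

\begin{proof}
Let $s_1<\dots<s_q$ be the finite observed times of the pooled sample, $d_{jk}=d_j(s_k)$ and $r_{jk}=Y_j(s_k)-d_{jk}$. Replace each $S_j$ by the step function that agrees with it at the $s_k$ and jumps only there. This preserves the order and does not decrease $\mathcal L$. Replacing $S_j$ by $(1-\epsilon)S_j+\epsilon$ shows that the suprema may be taken over positive functions. In terms of $x_{jk}=\log\{S_j(s_k-)/S_j(s_k)\}\ge0$,
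\[
\log\mathcal L=\sum_{j,k}\big\{d_{jk}\log(1-e^{-x_{jk}})-r_{jk}x_{jk}\big\}.
\]
This function is concave. The constraints are $\sum_{l\le k}(x_{2l}-x_{1l})\le0$ for $k=1,\dots,q$, and they can all hold strictly. For $d\in\{0,1\}$, the supremum over $x$ of $d\log(1-e^{-x})-rx$ is $-d\int_0^r\log(1+1/u)\,du$ if $r\ge0$, and $+\infty$ if $r<0$. Let $\lambda_k$ be the sum of the multipliers of the constraints $k,\dots,q$. Lagrange duality gives
\begin{equation}\label{dual}
\frac{\Lambda_{n,m}}2=\max\Big\{\sum_{k}\int_0^{\lambda_k}\psi_k(\lambda)\,d\lambda:\ \lambda_1\ge\dots\ge\lambda_q\ge0,\ \lambda_k\le r_{1k}\Big\},
\end{equation}
where
\[
\psi_k(\lambda)=d_{2k}\log\Big(1+\frac1{r_{2k}+\lambda}\Big)-d_{1k}\log\Big(1+\frac1{r_{1k}-\lambda}\Big),\qquad \lambda<r_{1k}.
\]

Put $\psi_k(\lambda)=-\infty$ for $\lambda\ge r_{1k}$, so that $\Delta(\lambda)=\max_{0\le k\le q}\sum_{l\le k}\psi_l(\lambda)$. The sum in \eqref{dual} equals $\int_0^\infty\sum_{l\le k(\lambda)}\psi_l(\lambda)\,d\lambda$, with $k(\lambda)=\#\{k:\lambda_k>\lambda\}$. It is therefore at most $\int\Delta$. Every $\psi_l$ is nonincreasing, so the largest index $k^*(\lambda)$ that attains $\Delta(\lambda)$ is nonincreasing in $\lambda$. The choice $\lambda_k=\sup\{\lambda:k^*(\lambda)\ge k\}$, with $\sup\emptyset=0$, is feasible and gives equality.
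\end{proof}

Next we relate $L_\lambda$ to a martingale. Put
\[
z(s)=\frac{d_2(s)}{Y_2(s)}-\frac{d_1(s)}{Y_1(s)},\qquad \tilde L_\lambda(t)=\sum_{s\le t}\frac{z(s)}{1+\lambda z(s)}.
\]
At a death in group 1, the jump of $L_\lambda$ is at most that of $\tilde L_\lambda$. The deaths in group 2 have distinct values of $Y_2$. Hence, at admissible times,
\begin{equation}\label{zeta}
L_\lambda\le\tilde L_\lambda+\zeta(\lambda),\qquad \zeta(\lambda)=\sum_{k=1}^m\Big\{\log\frac{k+\lambda}{k-1+\lambda}-\frac1{k+\lambda}\Big\}.
\end{equation}
The terms of $\zeta$ are nonnegative, and those with $k\ge2$ are at most $(k-1+\lambda)^{-1}-(k+\lambda)^{-1}$. This and a direct integration give
\begin{equation}\label{zeta2}
\zeta(\lambda)\le\log\Big(1+\frac1\lambda\Big),\qquad \int_0^\infty\zeta(\lambda)\,d\lambda=\log\frac{m!\,e^m}{m^m}\le1+\frac12\log m.
\end{equation}
Let $\Pi_\lambda(t)=\prod_{s\le t}\{1+\lambda I(Y_1(s)>\lambda)z(s)\}$, where $I$ is the indicator function. Since $x/(1+x)\le\log(1+x)$, at admissible times we have
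\begin{equation}\label{chain}
\lambda L_\lambda-1\le\lambda\tilde L_\lambda\le\log\Pi_\lambda.
\end{equation}

\begin{Lem}\label{ville}
Let $\lambda(\cdot)$ be an adapted, left-continuous, nonincreasing process with $0\le\lambda(s)\le Y_1(s)$, and let $\Pi(t)=\prod_{s\le t}\{1+\lambda(s)z(s)\}$. Then
\[
Z(t)=\Pi(t)\exp\Big\{\int_0^t\lambda\,dA_1-\int_0^t\lambda I(Y_2>0)\,dA_2\Big\}
\]
is a nonnegative supermartingale. Under $H_0$ we have $\Pi\le Z$, and so $P(\sup_t\Pi(t)\ge e^x)\le e^{-x}$. In particular, under $H_0$, $E\{\lambda\Delta(\lambda)\}^2\le9$ for every $\lambda>0$.
\end{Lem}

\begin{proof}
The process $Z$ is the stochastic exponential of $\int\lambda\,(dM_2/Y_2-dM_1/Y_1)$, a martingale whose jumps are at least $-1$. It is therefore a nonnegative local martingale with $Z(0)=1$. With $\sigma_u=\sup\{s:\lambda(s)>u\}$, under $H_0$,
\[
\int_0^t\lambda\,d(A_1-A_2)=\int_0^\infty(A_1-A_2)(t\wedge\sigma_u)\,du\ge0.
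\]
Thus $\Pi\le Z$, and the maximal inequality for nonnegative supermartingales applies. By \eqref{chain}, $\lambda\Delta(\lambda)$ is then stochastically smaller than one plus a standard exponential variable.
\end{proof}

We can now define the degrees of freedom. Let $y_1(t)=nS_T(t)H_C(t-)$ and $y_2(t)=mS_U(t)H_D(t-)$ be the expected numbers at risk, and put $y=y_1\wedge y_2$ and $Y=Y_1\wedge Y_2$. Define
\[
V(t)=\sum_{j=1}^2\int_0^t\frac{dA_j}{y_j},\qquad \hat V(t)=\sum_{j=1}^2\int_0^t\frac{dN_j}{Y_j^2},
\]
where $V$ is considered only on $\{t:y(t)>0\}$. The \emph{logarithmic length} of a set $B\subset(0,\infty)$ is $\int_Bd\lambda/\lambda$. We denote by $\ell$ and $\hat\ell$ the logarithmic lengths of
\[
\mathcal R=\bigcup_t\big\{\lambda:V(t)^{-1/2}<\lambda<y(t)\big\},\qquad
\hat{\mathcal R}=\bigcup_t\big\{\lambda:\hat V(t)^{-1/2}<\lambda<Y(t)\big\}.
\]
Observe that $\mathcal R=\{\lambda:R(\lambda)>1\}$, where
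\[
R(\lambda)=\sup_t\min\{\lambda^2V(t),\,y(t)/\lambda\}.
\]
The error of the approximation comes from the values of $\lambda$ for which $R(\lambda)$ is neither large nor small. We measure them by
\[
\rho=\int_0^\infty r(\lambda)^{1/10}\,\frac{d\lambda}\lambda,\qquad r(\lambda)=\min\{R(\lambda),1/R(\lambda)\}.
\]
Since $\int_0^te^{A_j}dA_j\le e^{A_j(t)}$, we have $V\le2/y$. Consequently
\begin{equation}\label{Rbounds}
R(\lambda)\le\min\{(2\lambda)^{1/2},N/\lambda\},\qquad R(\lambda')\le R(\lambda)\max(\lambda'/\lambda,\lambda/\lambda')^2,
\end{equation}
where the second inequality is immediate from the definition. In particular $\ell$ and $\rho$ are finite.

\begin{The}\label{main}
There is a universal constant $c_0$ with the following property. Under A1 and $H_0$, for all $n,m\ge1$ and all censoring distributions, an extension of the probability space carries a variable $Q$ distributed as $\chi^2_\nu$, with $\nu\sim\text{Poisson}(\ell)$, such that
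\[
E(\Lambda_{n,m}-Q)^+\le c_0(1+\rho).
\]
If $S_T=S_U$, then
\[
E|\Lambda_{n,m}-Q|\le c_0(1+\rho).
\]
Moreover, $E|\hat\ell-\ell|\le c_0\rho$, whether or not $H_0$ holds.
\end{The}

\begin{proof}
In this proof the constants in $O(\cdot)$ are universal. Let $\tilde G=\int(dM_2/Y_2-dM_1/Y_1)$. Then
\begin{equation}\label{NA}
\sum_{s\le t}z(s)=\tilde G(t)-(A_1-A_2)(t)\quad\text{when }Y(t)>0.
\end{equation}
As $Y_j(s)$ is binomial, $E\{1/Y_j(s)\}\le2E\{1/(Y_j(s)+1)\}\le2/y_j(s)$. Therefore
\begin{equation}\label{var}
E\tilde G(t)^2=E\hat V(t)\le2V(t).
\end{equation}

\emph{Step 1: one Brownian motion for all $\lambda$.} On the interval $\{t:y(t)\ge1\}$ consider the martingale $G=\int(dM_2/y_2-dM_1/y_1)$. Its variations are $\langle G\rangle=\sum_j\int Y_jy_j^{-2}dA_j$ and $[G]=\sum_j\int y_j^{-2}dN_j$.

Take $s<t$ in this interval and put $\delta=V(t)-V(s)$. The increment over $(s,t]$ of the martingale $[G]-\langle G\rangle$ has variance $\sum_j\int_s^ty_j^{-3}dA_j\le\delta/y(t)^2$. The increment of $\langle G\rangle$ has second moment at most $2\delta^2$, by Minkowski's inequality and $EY_j^2\le2y_j^2$. The Burkholder-Davis-Gundy inequality then gives
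\begin{equation}\label{fourth}
E\sup_{s\le u\le t}|G(u)-G(s)|^4=O\big(\delta/y(t)^2\big)\quad\text{if }\delta\le N^{-2}.
\end{equation}

Let $u_i$ be the first time at which $V=iN^{-2}$. Finitely many of these times lie in the interval. Put $\xi_i=G(u_i)-G(u_{i-1})$. By the Skorokhod embedding for martingales \cite[Theorem A.1]{HH}, an extension of the space carries a standard Brownian motion $W$ and times $0=\sigma_0\le\sigma_1\le\cdots$ with the following properties: $G(u_i)=W(\sigma_i)$, the sequence $\sigma_i-\sum_{l\le i}\xi_l^2$ is a martingale, and $E(\sigma_i-\sigma_{i-1})^2=O(E\xi_i^4)$.

We apply Doob's inequality to this martingale, to $\sum_{l\le i}\xi_l^2-\langle G\rangle(u_i)$ and to $[G]-\langle G\rangle$. By the preceding bounds, each of them has variance $O(V(t)/y(t)^2)$ up to time $t$. Also, $E|Y_j-y_j|\le y_j^{1/2}$ gives $E\sup_{[0,t]}|\langle G\rangle-V|\le V(t)/y(t)^{1/2}$. Hence
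\begin{equation}\label{clock}
E\max_{u_i\le t}|\sigma_i-V(u_i)|+E\sup_{[0,t]}\big|[G]-V\big|=O\Big(\frac{V(t)^{1/2}}{y(t)}+\frac{V(t)}{y(t)^{1/2}}\Big).
\end{equation}
We put $\Delta^W(\lambda)=\sup_{v\ge0}\{W(v)-\lambda v\}$, which is exponential with mean $1/(2\lambda)$.

\emph{Step 2: large values of $R(\lambda)$.} Suppose that $R=R(\lambda)$ exceeds a large universal constant, and put $h=R^{1/5}$. By \eqref{Rbounds}, $\lambda\ge R^2/2$. Since $V$ is continuous and $y$ is nonincreasing, there is a time $t^*$ with
\[
\lambda^2V(t^*)=h,\qquad y(t^*)\ge\lambda R/2\ge R^3/4.
\]
We say that a statement holds \emph{typically} if it fails with probability $O(R^{-1/5})$. The following statements hold typically, uniformly on $[0,t^*]$.

\begin{enumerate}
\item[(i)] $|Y_j/y_j-1|\le1/R$. Indeed, $Y_j/y_j$ is a martingale in its own filtration, with variance at most $4R^{-3}$.

\item[(ii)] $\lambda^2|[G]-V|\le R^{-1/2}$ and $\lambda^2|\sigma_i-V(u_i)|\le R^{-1/2}$. This is Markov's inequality, because $\lambda^2$ times the bound \eqref{clock} is $O(h/R)$.

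\item[(iii)] $\lambda|G(t)-W(V(t))|\le2R^{-1/5}$. To see this, let $u_i$ be the last grid time not after $t$. By \eqref{fourth} and a union bound, $\lambda|G(t)-G(u_i)|\le R^{-1/5}$ for all $t\le t^*$, except with probability $O(1/R)$. By (ii), $\lambda^2|\sigma_i-V(t)|\le2R^{-1/2}$. Finally, the standard Brownian motion $\lambda W(\cdot/\lambda^2)$ typically varies by at most $R^{-1/5}$ on every subinterval of $[0,h+1]$ of length $2R^{-1/2}$.

\item[(iv)] $\lambda|\tilde G-G|\le R^{-1/5}$. Under (i), $\tilde G-G$ agrees with the martingale whose integrands are $(1/Y_j-1/y_j)I(Y_j\ge y_j/2)$. Its variance is at most $2V(t^*)/y(t^*)$.
\end{enumerate}

Under (i), every $t\le t^*$ is admissible and $\lambda/Y_j=O(1/R)$. Recall also that $1/\lambda=O(R^{-2})$. So, at a death in group $j$, the jumps of $L_\lambda$, $\log\Pi_\lambda$ and $\hat V$ are respectively
\[
z-\frac{\lambda}{y_j^2}\{1+O(1/R)\},\qquad \lambda z-\frac{\lambda^2}{2y_j^2}\{1+O(1/R)\},\qquad \frac{1+O(1/R)}{y_j^2}.
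\]
We sum these jumps and use \eqref{NA} and (ii)--(iv). Typically, for all $t\le t^*$,
\begin{align}
\lambda L_\lambda(t)&=\lambda W(V(t))-\lambda^2V(t)-\lambda(A_1-A_2)(t)+O(R^{-1/5}),\label{expL}\\
\log\Pi_\lambda(t^*)&=\lambda W(V(t^*))-h/2-\lambda(A_1-A_2)(t^*)+O(1),\label{expPi}
\end{align}
and $\lambda^2\hat V(t^*)>1$. In particular $\lambda\in\hat{\mathcal R}$ typically. So far $H_0$ has not been used.

It remains to discard the times after $t^*$, where the risk sets may be small. Let $Z$ be the supermartingale of Lemma \ref{ville} that corresponds to $\Pi_\lambda$. The variable $\lambda W(V(t^*))$ is $N(0,h)$, so it is typically at most $h/4$. By \eqref{expPi}, typically $Z(t^*)=O(e^{-h/4})$. The maximal inequality, started at $t^*$, shows that typically $Z(t)\le e^{-1}$ for all $t\ge t^*$. Under $H_0$ we have $\Pi_\lambda\le Z$, and \eqref{chain} then gives $L_\lambda(t)\le0$ at all admissible $t\ge t^*$. Likewise, typically $W(v)\le\lambda v$ for all $v\ge V(t^*)$.

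The function $V$ maps $[0,t^*]$ onto $[0,V(t^*)]$. Hence, by \eqref{expL}, under $H_0$ we typically have
\[
\lambda\Delta(\lambda)-\lambda\Delta^W(\lambda)\le O(R^{-1/5}).
\]
If $S_T=S_U$, the same bound holds for the absolute value.

\emph{Step 3: small values of $R(\lambda)$.} Suppose that $R(\lambda)\le a$, with $0<a\le1$. On the initial interval $\mathcal T=\{t:y(t)>a\lambda\}$ we have $\lambda^2V\le a$. Outside it, $EY(t)\le a\lambda$, and $Y$ is nonincreasing. By \eqref{var} and the inequalities of Markov and Doob, except with probability $O(a^{1/2})$,
\begin{equation}\label{sparse}
Y\le a^{1/2}\lambda\ \text{ outside }\mathcal T,\qquad \lambda\tilde G\le a^{1/4}\ \text{ and }\ \lambda^2\hat V\le1\ \text{ on }\mathcal T.
\end{equation}
In particular $P(\lambda\in\hat{\mathcal R})=O(a^{1/2})$, again without using $H_0$.

Assume now $H_0$. At a death $t$ in group 2 with $Y_2(t)\le a^{1/2}\lambda$, the jump of $\log\Pi_\lambda$ exceeds that of $\lambda\tilde L_\lambda$ by at least $\log a^{-1/2}-1$. If such a time is admissible and $L_\lambda(t)\ge0$, the argument for \eqref{chain} gives $\Pi_\lambda(t)\ge e^{-2}a^{-1/2}$. By Lemma \ref{ville}, this happens with probability at most $e^2a^{1/2}$.

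Suppose that it does not happen, that \eqref{sparse} holds, and that $\Delta(\lambda)>0$. Then $\Delta(\lambda)$ is attained at an admissible death $t$ of group 2 with $Y(t)>a^{1/2}\lambda$, so $t\in\mathcal T$. Moreover,
\[
L_\lambda(t)\le\sum_{s\le t}z(s)+I(\lambda<1)\log(1+1/\lambda).
\]
For $\lambda\ge1$ this holds jump by jump, and for $\lambda<1$ it follows from \eqref{zeta} and \eqref{zeta2}. By \eqref{NA} and $H_0$, the sum is at most $\tilde G(t)\le a^{1/4}/\lambda$. We bound the contribution of the exceptional events by the Cauchy-Schwarz inequality and Lemma \ref{ville}, and let $a$ decrease to $R(\lambda)$. This gives
\[
E\,\lambda\Delta(\lambda)\le O\big(R(\lambda)^{1/4}\big)+I(\lambda<1)\lambda\log(1+1/\lambda).
\]

\emph{Step 4: integration over $\lambda$.} Both $\lambda\Delta(\lambda)$ and $\lambda\Delta^W(\lambda)$ have bounded second moments. This covers the values of $R(\lambda)$ not treated in Steps 2 and 3. It also shows that the exceptional event of Step 2 contributes $O(R^{-1/10})$ to the expectation. Hence, under $H_0$ and for every $\lambda>0$,
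\[
\lambda E\big\{\Delta(\lambda)-I(\lambda\in\mathcal R)\Delta^W(\lambda)\big\}^+\le O\big(r(\lambda)^{1/10}\big)+I(\lambda<1)\lambda\log(1+1/\lambda).
\]
If $S_T=S_U$, the positive part may be replaced by the absolute value. We integrate with respect to $d\lambda/\lambda$ and use Proposition \ref{formula}. This proves the first two bounds of the theorem with
\[
Q'=2\int_{\mathcal R}\Delta^W(\lambda)\,d\lambda
\]
in place of $Q$. The probability that $\lambda$ belongs to exactly one of $\mathcal R$ and $\hat{\mathcal R}$ is $O(r(\lambda)^{1/10})$, and integration gives the bound for $\hat\ell$.

Finally we use Groeneboom's theorem \cite{Gro}. The least concave majorant of $W$ on $[0,\infty)$ is piecewise linear. The slopes $s_i$ and horizontal lengths $l_i$ of its pieces form a Poisson process on $(0,\infty)^2$ with intensity $l^{-1/2}\phi(sl^{1/2})\,ds\,dl$, where $\phi$ is the standard normal density. Equivalently, the slopes have intensity $ds/s$ and the marks $\chi_i=l_is_i^2$ are independent $\chi^2_1$ variables. Thus
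\[
Q=\sum_i\chi_iI(s_i\in\mathcal R)
\]
has the required distribution. Since $\Delta^W(\lambda)=\sum_il_i(s_i-\lambda)^+$, we have
\[
Q'=\sum_i\chi_i\,\omega(s_i),\qquad \omega(s)=\frac2{s^2}\int_0^s(s-\lambda)I(\lambda\in\mathcal R)\,d\lambda.
\]
By \eqref{Rbounds}, $I(\lambda\in\mathcal R)$ is constant for $s\,r(s)^{1/2}<\lambda\le s$. Therefore $|\omega(s)-I(s\in\mathcal R)|\le2r(s)^{1/2}$, and $E|Q-Q'|\le2\rho$.
\end{proof}

The variable $Q$ has mean $\ell$ and variance $3\ell$, so the error is negligible when $1+\rho=o(\ell^{1/2})$. To see when this occurs, let $w$, $v$ and $R^\circ$ be the functions $y$, $V$ and $R$ for $n=m=1$. We index the sample sizes by $N$ and consider the following assumptions:

\medskip
A2: The four distributions are fixed, $n/N\to p\in(0,1)$, and there is a time $t_0$ with $w(t_0)>0$ and $v(t_0)>0$.

\medskip
A3: There are $B<\infty$ and $0\le\beta<2$ such that $v(t)w(t)^\beta\le Bv(s)w(s)^\beta$ whenever $t_0\le s\le t$ and $w(t)>0$.
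\medskip

The condition on $t_0$ only requires that a death can be observed while both groups are under follow-up. Assumption A3 allows the variance $v$ to diverge at the end of the follow-up; examples are given in Section 4. Recall that a set $\mathcal N$ of integers has logarithmic density one if $\sum_{N\in\mathcal N,\,N\le x}1/N\sim\log x$. We write $z_\alpha$ for the upper $\alpha$ quantile of $N(0,1)$.

\begin{The}\label{wilks}
Under A1 and A2 we have $\frac12\log N-O(1)\le\ell\le\log(2N)$. There is a set $\mathcal N$ of logarithmic density one such that the following statements hold as $N\to\infty$ in $\mathcal N$.
\begin{enumerate}
\item[(a)] If $S_T=S_U$, then $(\Lambda_{n,m}-\hat\ell)/(3\hat\ell)^{1/2}$ converges in distribution to $N(0,1)$.
\item[(b)] Under $H_0$, $\limsup P\{\Lambda_{n,m}>\hat\ell+z_\alpha(3\hat\ell)^{1/2}\}\le\alpha$.
\end{enumerate}
If A3 also holds, then $\rho=O(1)$, and (a) and (b) hold without restriction on $N$.
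\end{The}

\begin{proof}
The set $\mathcal R$ is contained in $(1/2,N)$ by \eqref{Rbounds}. It contains the interval from $V(t_0)^{-1/2}\asymp N^{1/2}$ to $y(t_0)\asymp N$. This gives the bounds on $\ell$. The variable $Q$ is compound Poisson, so $(Q-\ell)/(3\ell)^{1/2}$ is asymptotically standard normal. By Theorem \ref{main}, (a) and (b) hold along any sequence on which $\rho=o((\log N)^{1/2})$.

Since $y\asymp Nw$ and $V\asymp v/N$, we have $R(N^{2/3}\mu)\asymp N^{1/3}R^\circ(\mu)$. With $\varphi(x)=\min(x,1/x)^{1/10}$, it follows that
\begin{equation}\label{rhoN}
\rho=\rho_N\asymp\int_0^\infty\varphi\big(N^{1/3}R^\circ(\mu)\big)\frac{d\mu}\mu.
\end{equation}
For $u>0$, the sum $\sum_{N\le x}N^{-1}\varphi(N^{1/3}u)$ is at most a constant times $\min\{1,(x^{1/3}u)^{1/10}\}$. Also $R^\circ(\mu)\le\min\{(2\mu)^{1/2},1/\mu\}$. Hence $\sum_{N\le x}\rho_N/N=O(\log x)$, and $\mathcal N=\{N:\rho_N\le(\log N)^{1/4}\}$ has logarithmic density one.

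Assume A3 and let $\mu_0^3=w(t_0)/v(t_0)$. For $\mu\ge\mu_0$ we have $w(t_0)/\mu\le R^\circ(\mu)\le1/\mu$. For $\mu\le\mu_0$, put $u=R^\circ(\mu)$, so that $u\ge\mu^2v(t_0)$. Take $0<x\le1$ and a time $t$ with $w(t)>0$. If $\mu^2v(t)\le2u$, then $(x\mu)^2v(t)\le2x^2u$. Otherwise there is an $s\in(t_0,t)$ with $\mu^2v(s)=2u$. The definition of $u$ forces $w(s)\le\mu u$, and A3 gives
\[
\min\Big\{(x\mu)^2v(t),\frac{w(t)}{x\mu}\Big\}^{1+\beta}\le(x\mu)^{2-\beta}v(t)w(t)^\beta\le2Bx^{2-\beta}u^{1+\beta}.
\]
Thus $R^\circ(x\mu)=O(x^{(2-\beta)/(1+\beta)})R^\circ(\mu)$. The two ranges of $\mu$ together show that the logarithmic length of $\{\mu:u\le R^\circ(\mu)<eu\}$ is bounded uniformly in $u>0$. Splitting \eqref{rhoN} over these sets with $u=N^{-1/3}e^k$, $k\in\mathbb Z$, we get $\rho=O(\sum_ke^{-|k|/10})=O(1)$.
\end{proof}

\section{Finite samples and power of the test}

We first give a critical value that needs no asymptotics. For $0<\alpha<1$ let
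\[
c_{n,m}(\alpha)=4+\log m+\inf_{0<\eta<1}\frac2{(1-\eta)^2}\Big\{\log\frac1\alpha+\Big\lceil\frac{\log(nm)}\eta\Big\rceil\log\frac1\eta\Big\}.
\]

\begin{The}\label{finite}
Under A1 and $H_0$, for all $n,m\ge1$ and all censoring distributions,
\[
P\{\Lambda_{n,m}>c_{n,m}(\alpha)\}\le\alpha.
\]
\end{The}

\begin{proof}
Define $\tilde\Delta(\lambda)$ as $\Delta(\lambda)$, with $\tilde L_\lambda$ in place of $L_\lambda$. This function is nonincreasing, is at most $m$, and vanishes for $\lambda\ge n$. Fix $\eta$ and put
\[
J=\lceil\eta^{-1}\log(nm)\rceil,\qquad \mu_i=n(1-\eta)^i,\qquad B_i=\eta\mu_i\tilde\Delta(\mu_i).
\]
Then $\mu_J\le1/m$, and the integral of $\tilde\Delta$ over $(\mu_i,\mu_{i-1})$ is at most $B_i/(1-\eta)$. By Proposition \ref{formula}, \eqref{zeta} and \eqref{zeta2},
\begin{equation}\label{grid}
\Lambda_{n,m}\le4+\log m+\frac2{1-\eta}\sum_{i=1}^JB_i.
\end{equation}

We claim that, for $F\subset\{1,\dots,J\}$ and $x_i\ge0$,
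\begin{equation}\label{orthant}
P(B_i>x_i\text{ for all }i\in F)\le\exp\Big(-\sum_{i\in F}x_i\Big).
\end{equation}
Let $\sigma_i$ be the first time, admissible for $\mu_i$, at which $\eta\mu_i\tilde L_{\mu_i}>x_i$. Call $i\in F$ active at $s$ if $s\le\sigma_i$ and $Y_1(s)>\mu_i$. Let $\lambda(s)$ be the total length of the intervals $(\mu_{i+1},\mu_i)$ with $i$ active. These intervals are disjoint and lie in $(0,Y_1(s))$, so Lemma \ref{ville} applies to $\lambda(\cdot)$. The function $u\mapsto z(s)/\{1+uz(s)\}$ is nonincreasing on $(0,Y_1(s))$. Hence
\[
\log\{1+\lambda(s)z(s)\}=\int_0^{\lambda(s)}\frac{z(s)\,du}{1+uz(s)}\ge\sum_{i\text{ active}}\frac{\eta\mu_iz(s)}{1+\mu_iz(s)}.
\]
On the event in \eqref{orthant}, each $\sigma_i$ is finite and $i$ is active exactly on $[0,\sigma_i]$. Summing over $s$ gives $\sup_t\log\Pi(t)\ge\sum_{i\in F}x_i$, and the claim follows from Lemma \ref{ville}.

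Put $\theta=1-\eta$ and write $e^{\theta B_i}=1+\int_0^\infty\theta e^{\theta x}I(B_i>x)\,dx$. Expanding the product over $i$ and using \eqref{orthant}, we get
\[
E\exp\Big(\theta\sum_iB_i\Big)\le\Big(1+\frac\theta{1-\theta}\Big)^J=\eta^{-J}.
\]
Markov's inequality and \eqref{grid} give the bound for each fixed $\eta$, and therefore for the infimum.
\end{proof}

Likelihood ratio tests have optimal error exponents for multinomial models \cite{Hoe}, and related results hold for finitely many moment restrictions \cite{Kit,Can}. The next theorem gives such a property for dominance with censored data. Fix the four distributions and let $n/N\to p\in(0,1)$. Let $P_1$ and $P_2$ be the laws of one observation from each group, and define
\[
K=\inf\big\{p\,\mathrm{KL}(P_1,P_1')+(1-p)\,\mathrm{KL}(P_2,P_2')\big\}.
\]
Here KL is the Kullback-Leibler divergence. The infimum is over the laws generated by continuous survival functions that satisfy $H_0$, with the same censoring distributions.

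\begin{The}\label{optimal}
In this setting, assume A1 and that $S_T(t),S_U(t)>0$ for all finite $t$. Then $\Lambda_{n,m}/(2N)\to K$ in probability, and for any levels $\alpha_N$ the following hold.
\begin{enumerate}
\item[(a)] If $\limsup N^{-1}\log(1/\alpha_N)<K$, then $P\{\Lambda_{n,m}>c_{n,m}(\alpha_N)\}\to1$.
\item[(b)] If $\liminf N^{-1}\log(1/\alpha_N)>K$, then the power of every sequence of tests of $H_0$ with levels $\alpha_N$ tends to $0$.
\end{enumerate}
If $S_T(t)>S_U(t)$ at some $t$ with $H_C(t)H_D(t)>0$, then $K>0$, so the test is consistent.
\end{The}

\begin{proof}
Put $w_1(t)=pS_T(t)H_C(t-)$ and $w_2(t)=(1-p)S_U(t)H_D(t-)$. Let $A'=(A_1',A_2')$ be a pair of finite continuous cumulative hazards, and let $f_j$ be the density of the absolutely continuous part of $dA_j'$ with respect to $dA_j$. The log-likelihood ratio of an observation at $t$ is $(A_j'-A_j)(t)$, minus $\log f_j(t)$ if it is a death. So the weighted divergence in the definition of $K$ is
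\[
\mathcal I(A')=\sum_{j=1}^2\Big\{\int w_j\,dA_j'-\int w_j(1+\log f_j)\,dA_j\Big\},
\]
a nonnegative convex functional.

We first reduce $H_0$ to finitely many constraints. Fix $0<\delta<1$. Since $w_2\le e^{-A_2}$, there is a finite $b>0$ with $\int_b^\infty w_2\{A_2+\log(1/\delta)\}\,dA_2\le\delta$. Choose $0=b_0<b_1<\dots<b_q=b$ such that $A_2$ increases by at most $\delta$ between consecutive points. Let $K_\delta$ be the infimum of $\mathcal I(A')$ subject to $A_2'(b_k)\le A_1'(b_k)$ for $k=1,\dots,q$. Adding a large finite amount of hazard to $A_1$ before $b_1$ makes all these constraints strict, with $\mathcal I$ finite.

Given a feasible $A'$, define
\[
A_1''=A_1'+A_2\wedge\delta,\qquad dA_2''=\begin{cases}(f_2\wedge1)\,dA_2&\text{on }[0,b],\\ \delta e^{-A_2}\,dA_2&\text{on }(b,\infty).\end{cases}
\]
Then $A_2''\le\min(A_2,A_1'+\delta)\le A_1''$ everywhere. Each of the two terms of $\mathcal I$ increases by at most $\delta$. Hence $K\le K_\delta+2\delta<\infty$.

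By the Lagrange multiplier theorem for convex problems with a strictly feasible point \cite[Section 8.3]{Lue}, there is a function $\lambda_0(t)=\sum_ka_kI(t\le b_k)$, with $a_k\ge0$, such that
\begin{equation}\label{lagr}
\mathcal I(A')+\int\lambda_0\,d(A_2'-A_1')\ge K_\delta\quad\text{for all }A'.
\end{equation}
We have $\lambda_0\le w_1$. Otherwise, by left continuity, $\{\lambda_0>w_1\}$ would have positive Lebesgue measure. Adding to $dA_1$ a large multiple of Lebesgue measure on that set would contradict \eqref{lagr}.

Let $0<\theta<1$ and $\lambda=\theta\lambda_0$. Since $\mathcal I\ge0$, \eqref{lagr} holds with $\lambda$ and $\theta K_\delta$ in place of $\lambda_0$ and $K_\delta$. Take $dA_j'=f_j\,dA_j$, with $f_1=w_1/(w_1-\lambda)$ and $f_2=w_2/(w_2+\lambda)$ where $\lambda>0$, and $f_j=1$ elsewhere. We obtain
\[
\mathcal D(\lambda):=\int w_2\log\Big(1+\frac\lambda{w_2}\Big)dA_2+\int w_1\log\Big(1-\frac\lambda{w_1}\Big)dA_1\ge\theta K_\delta.
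\]

Now $Y_j/N\to w_j$ uniformly, and $w_1-\lambda$ is bounded away from zero on $\{\lambda>0\}$. Hence $\lambda_k=N\lambda(s_k)$ is eventually feasible in \eqref{dual}. The inequalities $1/(u+1)\le\log(1+1/u)\le1/u$ then give
\[
\frac{\Lambda_{n,m}}2\ge\int_{\{\lambda>0\}}\log\Big(1+\frac{N\lambda}{Y_2}\Big)dN_2+\int_{\{\lambda>0\}}\log\Big(1-\frac{N\lambda}{Y_1-1}\Big)dN_1.
\]
The second integrand converges uniformly to the bounded function $\log(1-\lambda/w_1)$. For each $\epsilon>0$, the first is eventually at least $\log\{1+\lambda/(w_2+\epsilon)\}$. The law of large numbers, followed by $\epsilon\downarrow0$, shows that $\liminf\Lambda_{n,m}/(2N)\ge\mathcal D(\lambda)$ almost surely. Letting $\theta\uparrow1$ and $\delta\downarrow0$, the lower limit is at least $K$. This proves (a), because $c_{n,m}(\alpha)\le2(1-\eta)^{-2}\log(1/\alpha)+O(\log N)$ for each fixed $\eta$.

For (b), choose $K'$ strictly between $K$ and $\liminf N^{-1}\log(1/\alpha_N)$, and a pair in $H_0$ whose weighted divergence is less than $K'$. The power of a test of level $\alpha_N$ is at most $\alpha_Ne^{NK'}$ plus the probability that the log-likelihood ratio of the true pair against this pair exceeds $NK'$. Both terms tend to zero, the second by the law of large numbers.

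We apply (b) to the test of Theorem \ref{finite} with $\alpha_N=e^{-N(K+\epsilon)}$. This gives $P\{\Lambda_{n,m}>2N(K+2\epsilon)\}\to0$, so $\Lambda_{n,m}/(2N)\to K$ in probability. Finally, let $t$ be as in the last statement and take $\lambda=aI(\cdot\le t)$ with $a>0$ small. The lower bound above applies to this function, so $K\ge\mathcal D(\lambda)=a(A_2-A_1)(t)+O(a^2)>0$.
\end{proof}

We end this section with the local power in a study with a finite horizon $\tau$. Suppose that all censoring times are at most $\tau$, that $H_C(\tau-)H_D(\tau-)>0$ and $0<S_T(\tau)<1$, and that $n/N\to p\in(0,1)$. Keep $S_T$, $H_C$ and $H_D$ fixed, and let
\[
dA_2=(1+\epsilon_Ng)\,dA_1,\qquad |g|\le1,\quad 0<\epsilon_N\le1,\quad\epsilon_N\to0.
\]
Put $\Theta(t)=\int_0^tg\,dA_1$, $\bar v(t)=\lim NV(t)$ and
\[
\gamma=2\int_0^\infty\sup_{t\le\tau}\{\Theta(t)-\mu\bar v(t)\}\,d\mu.
\]
This number is positive exactly when dominance fails on $[0,\tau]$.

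\begin{Pro}\label{local}
Under A1 and these conditions, if $N\epsilon_N^2/(\log N)^{1/2}\to b\in[0,\infty)$, then $(\Lambda_{n,m}-\hat\ell)/(3\hat\ell)^{1/2}$ converges in distribution to $N\big((2/3)^{1/2}b\gamma,\,1\big)$.
\end{Pro}

\begin{proof}
Here $R(\lambda)\asymp\min(\lambda^2/N,N/\lambda)$. Hence $\rho=O(1)$, $\ell=\frac12\log N+O(1)$ and $\hat\ell=\ell+O_P(1)$. Put $a=\max(\epsilon_N,N^{-1/2})$ and $\kappa=8aN$. On $[0,\tau]$ we have $|A_2-A_1|\le aA_1\le aNV$. Construct $W$ and $Q$ as in the proof of Theorem \ref{main}.

Let $\lambda\ge\kappa$. Define $\Pi^a_\lambda\le\Pi_\lambda$ by replacing $\lambda/Y_2$ by $\lambda/\{(1+a)Y_2\}$ in the factors of group 2. Since $dA_2\le(1+a)\,dA_1$, this process is a nonnegative supermartingale. For $x\ge2a$,
\[
\log\Big(1+\frac x{1+a}\Big)\ge\frac{2x}{2+2a+x}\ge\frac x{1+x}.
\]
As $\lambda/Y_2\ge8a$, the inequalities \eqref{chain} hold with $\Pi^a_\lambda$. Therefore $\lambda\Delta(\lambda)$ still has a bounded second moment.

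In Step 2 of that proof we now have $\lambda|A_2-A_1|(t^*)\le h/8$, so \eqref{expPi} typically gives $\Pi^a_\lambda(t^*)=O(e^{-h/8})$. The times after $t^*$ can thus be discarded as before, with $\Pi^a_\lambda$ in place of $Z$. By \eqref{expL}, $\Delta(\lambda)$ typically lies between $\Delta^W(\lambda+aN)$ and $\Delta^W(\lambda-aN)$, up to $O(R^{-1/5}/\lambda)$. These two variables enclose $\Delta^W(\lambda)$, and their means differ by at most $2aN/\lambda^2$. The values of $\lambda\in(\kappa,N)$ not covered by Step 2 have bounded logarithmic length, and $\Delta(\lambda)=0$ for $\lambda\ge N$. Finally, $\mathcal R\cap(0,\kappa)$ has logarithmic length $O(\log\log N)$. Integrating as in Step 4,
\[
2\int_\kappa^\infty\Delta(\lambda)\,d\lambda=Q+O_P(\log\log N).
\]

Let now $\lambda\le\kappa$. With probability tending to one, $Y_j\asymp N$ on $[0,\tau]$ and all these times are admissible. The jumps of $L_\lambda$ are then $z-\lambda z^2+O(\kappa^2N^{-3}+N^{-2})$. Also $\tilde G=O_P(N^{-1/2})$ and $\hat V-V=O_P(N^{-3/2})$, uniformly on $[0,\tau]$. Hence $L_\lambda=\epsilon_N\Theta-\lambda V+O_P(N^{-1/2})$, uniformly in $t\le\tau$ and $\lambda\le\kappa$. The supremum of $\epsilon_N\Theta-\lambda V$ vanishes for $\lambda\ge N\epsilon_N$. The substitution $\lambda=N\epsilon_N\mu$ gives
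\[
2\int_0^\kappa\Delta(\lambda)\,d\lambda=N\epsilon_N^2\{\gamma+o(1)\}+O_P\big((\log N)^{1/4}\big).
\]
The result follows from Proposition \ref{formula} and the asymptotic normality of $Q$.
\end{proof}

\section{Implementation and application to some censoring models}

The function $\Delta(\lambda)$ is nonincreasing and vanishes for $\lambda\ge n$, and each of its values requires one pass through the ordered sample. So $\Lambda_{n,m}$ can be computed from Proposition \ref{formula} by a one-dimensional quadrature. Alternatively, \eqref{dual} is a separable concave problem with a monotonicity constraint, which can be solved by pooling adjacent violators.

Let $t_1<t_2<\cdots$ be the pooled death times, and put $a_k=\hat V(t_k)^{-1/2}$ and $a_0=\infty$. A number $\lambda\in(a_k,a_{k-1})$ belongs to $\hat{\mathcal R}$ exactly when $\lambda<Y(t_k)$. Hence
\[
\hat\ell=\sum_{k\ge1}\log^+\frac{\min\{Y(t_k),a_{k-1}\}}{a_k}.
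\]
For an observed value $x$ of the statistic, the approximate $p$-value is
\[
\sum_{k\ge0}e^{-\hat\ell}\,\frac{\hat\ell^{\,k}}{k!}\,P(\chi^2_k\ge x),
\]
with $\chi^2_0=0$. As $\hat\ell\to\infty$, this is equivalent to the normal calibration of Theorem \ref{wilks}.

Rejecting $H_0$ does not establish a crossing, since the opposite dominance may hold. To test for a crossing, we also run the test with the groups exchanged and require both tests to reject. If the curves do not cross, one of the two null hypotheses is true. The level guarantees of Theorems \ref{wilks} and \ref{finite} therefore carry over without a correction for multiplicity.

We now evaluate $\ell$ when $S_T=S_U=S$. Under A2 and A3, the proof of Theorem \ref{wilks} shows that $\ell$ is, up to $O(1)$, the logarithmic length of $\{\mu:R^\circ(\mu)>N^{-1/3}\}$. It also shows that $R^\circ(\mu)\asymp1/\mu$ for large $\mu$. Only the behaviour of $R^\circ$ at zero has to be found.

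Case 1: The function $v$ is bounded. This includes every study that ends at a time $\tau$ with $w(\tau)>0$. Then A3 holds with $\beta=0$, $R^\circ(\mu)\asymp\mu^2$, and
\[
\ell=\tfrac12\log N+O(1).
\]

Case 2: The lifetimes are finite and, after $t_0$, both censoring hazards are at most a constant times the death hazard. This includes complete data, and gamma lifetimes with exponential censoring, the model used in the simulations of \cite{BMV}. Here $d\{1/(SH_C)\}$ is at most a constant times $dA_1/(SH_C)$, and likewise for $H_D$, so $v\asymp1/w$ after $t_0$. Then A3 holds with $\beta=1$, $R^\circ(\mu)\asymp\mu^{1/2}$, and
\[
\ell=\log N+O(1).
\]

Case 3: Both $H_C(t)$ and $H_D(t)$ are of order $(\tau-t)^a$ as $t\uparrow\tau$, with $a\ge1$, and the hazard rate of $S$ is bounded away from $0$ and $\infty$ near $\tau$. Then $v(t)\asymp(\tau-t)^{1-a}$ for $a>1$, and $v(t)\asymp-\log(\tau-t)$ for $a=1$. Assumption A3 holds with $\beta=1$. For $a>1$ we get $R^\circ(\mu)\asymp\mu^{(a+1)/(2a-1)}$ and
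\[
\ell=\frac a{a+1}\log N+O(1).
\]
For $a=1$, which includes uniform censoring, $R^\circ(\mu)\asymp\mu^2\log(1/\mu)$ and
\[
\ell=\tfrac12\log N+\tfrac12\log\log N+O(1).
\]

Thus every coefficient of $\log N$ between $1/2$ and $1$ occurs. In all three cases the statistic is within a bounded expected distance of $\chi^2_\nu$.

\section{Discussion}

We have obtained the null distribution of the likelihood ratio for dominance with censored data. Compared with the supremum test of \cite{BMV}, the resulting procedure has the following features:
\begin{enumerate}
\item Use of the whole follow-up: No horizon has to be chosen, and the variance of the estimated cumulative hazards may diverge at the end of the study.

\item Calibration by one number: The estimate $\hat\ell$ takes the place of a covariance function. No density estimation, resampling or multivariate normal integration is needed.

\item Finite samples and optimality: The critical value $c_{n,m}(\alpha)$ is valid for all sample sizes and censoring distributions. Against the fixed alternatives of Theorem \ref{optimal}, no test has a better error exponent.
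\end{enumerate}

The results also have limits, which suggest further work:
\begin{enumerate}
\item Accuracy in moderate samples: Under A3 the error is bounded, but the standard deviation is only of order $(\log N)^{1/2}$, so convergence may be slow. We have not evaluated $c_0$ or run simulations. The value $c_{n,m}(\alpha)$ is conservative at conventional levels.

\item Very close alternatives: In the setting of Proposition \ref{local}, the test starts to have power at distance $N^{-1/2}(\log N)^{1/4}$. At distance $N^{-1/2}$ its limiting power equals its level, so it does not improve on the supremum test uniformly.

\item Irregular censoring: Without A3, Theorem \ref{wilks} excludes a set of sample sizes of logarithmic density zero. We do not know of a calibration of $\Lambda_{n,m}$ that is asymptotically exact on that set too.

\item Other designs: Tied lifetimes, paired samples and covariates are not covered.
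\end{enumerate}

\end{document}
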